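\documentclass[a4paper,fleqn,11pt]{amsart}

\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\de}{\stackrel{d}{=}}
\newcommand{\bx}{\bar X^{(a)}}
\newcommand{\lr}{\mathscr R}

\begin{document}

\title[Pollaczek--Khinchine bounds and heavy traffic]{Two-sided Pollaczek--Khinchine bounds and heavy-traffic limits for L\'evy processes drifting to $-\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $X$ be a L\'evy process that drifts to $-\infty$ and let $\bar X$ be its all-time supremum. We assume nothing else about the moments, the tails or the signs of the jumps. For $h>0$ we define a function $Q_h$ by a transform of Pollaczek--Khinchine type. It involves only the exponent of $X$, the exponent of $X$ without its jumps larger than $h$, and the positive root of the latter. We prove that
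\[
\pp(\bar X>x)\le \inf_{h>0}Q_h(x)\le 12\,\pp(\bar X\ge x)\quad\text{for every }x,
\]
and that $Q_h$ gives the tail of $\bar X$ up to a shift by $h$ and a factor that tends to $1$ as $h\to\infty$. For an arbitrary family $X^{(a)}$ of such processes we deduce necessary and sufficient conditions for tightness and for convergence of $\Delta(a)\bx$, and a Lindeberg--Feller theorem for Kingman's exponential limit. These results include the stationary waiting time of the $GI/GI/1$ queue. We also show that centered inputs with balanced regularly varying tails of index one and a non-negligible right tail lead, on a nonlinear scale, to generalized Pareto limits.
\end{abstract}

\maketitle

\section{Introduction}
Consider a family $X^{(a)}$, $a>0$, of L\'evy processes that drift to $-\infty$, and put $\bx=\sup_{t\ge0}X^{(a)}_t$. This random variable is distributed as the stationary workload of the queue with net input $X^{(a)}$. For a compound Poisson process it is the maximum of a random walk, and hence the stationary waiting time of a $GI/GI/1$ queue. In heavy traffic the drift fades as $a\downarrow0$. One then wants to know how large $\bx$ is, whether it has a limit law after normalization, and how likely it is to exceed a given level.

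The law of the supremum has a simple form in two classical cases. Without positive jumps it is exponential, and without negative jumps it is given by the Pollaczek--Khinchine formula. For two-sided jumps it is determined by the Wiener--Hopf factorization, and heavy-traffic results have been obtained under regularity assumptions. \citet{Kingman61} and \citet{Prokhorov63} treated finite variance, while \citet{Boxma99} and \citet{Shneer09} treated stable domains of attraction with index above one. \citet*{KBZ} posed the question of the growth of $\bx$ for a general family and showed that, under a mild condition, it has the same answer for L\'evy processes as for their random walks. Their most general application is a version of the invariance principle of \citet{Szczotka03}. There the tightness of the normalized suprema is a hypothesis; sufficient conditions for it are given in \cite{Czystolowski07}.

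Our aim is to answer the three questions without regularity assumptions. Let $\psi$ be the exponent of a process $X$, let $\psi_h$ be the exponent of $X$ with its jumps larger than $h$ deleted, and let $\gamma_h$ be the positive root of $\psi_h$. We study the approximation
\begin{equation}
\label{eq:PK}
\ee e^{\theta\bar X}\approx\frac{\gamma_h}{\gamma_h-\theta}\cdot\frac{\psi_h(\theta)}{\psi(\theta)},\qquad\theta\in i\rr.
\end{equation}
It is exact when there are no positive jumps. For the $M/G/1$ queue with load $\rho$ and $h=0$ it is the Pollaczek--Khinchine formula, apart from the factor $1-\rho$. Let $Q_h$ be the tail function that corresponds to the right-hand side. Our main result, Theorem~\ref{thm:main}, says that for every $X$ drifting to $-\infty$ and every level $x$,
\[
\pp(\bar X>x)\le Q_h(x)\le(1+\eps_h)\,\pp(\bar X>x-h),
\]
where $\eps_h$ is small as soon as $\pp(\bar X>h/2)$ is small. If the median of $\bar X$ is positive, one value of $h$ gives the tail within a factor $12$ at all levels simultaneously. Theorem~\ref{thm:size} gives a cruder but elementary estimate, which identifies the typical size of $\bar X$. The constants do not depend on the process, so both results apply to arbitrary families. This leads to Theorem~\ref{thm:limit}: the variables $\Delta(a)\bx$ converge to a finite $\lr$ if and only if a uniform version of the integral test of \citet{Erickson73} holds and all limit points of the rescaled processes have suprema distributed as $\lr$.

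Several lines of earlier work are related to these estimates. If the jumps are bounded above by $h$, Theorem~\ref{thm:main} reduces to the two-sided Lundberg inequality, and our proof extends the martingale argument for it; see \citet{Kingman70}. For heavy tails, the bounds of \citet{Kalashnikov99} require information on the ladder heights. \citet{Kugler13} and \citet{Janssen25} use truncation and the root of the truncated exponent to obtain upper bounds under moment conditions. Approximations that hold uniformly in the level, for particular classes of heavy tails with finite variance, are due to \citet{Olvera11} and \citet{Denisov14}. \citet{Denisov04} use Erickson's integral to describe subexponential tails of the maximum of a fixed walk with infinite mean. Estimates with absolute constants of the form used in Theorem~\ref{thm:size} are known for sums of independent variables; see \citet{Hahn97}, \citet{Hitczenko01} and \citet{Klass07}. They too combine truncation with an exponential bound, but they do not cover the one-sided supremum of a divergent walk. Finally, \citet{KMR} estimate the lower tail of the supremum over a finite horizon in terms of the ladder process. We know of no earlier explicit estimate of $\pp(\bar X>x)$ that is accurate up to an absolute factor in the present generality.

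Section~\ref{PRE} introduces the quantities in which the results are expressed. The three theorems are stated and proved in Section~\ref{MR}. In Section~\ref{SI} we specialize to the invariance principle and to Kingman's approximation, and we treat inputs attracted to a stable law of index one.

\section{Preliminaries and notation}
\label{PRE}
We refer to \cite{Bertoin96,Sato99} for the theory of L\'evy processes. Killing is allowed and is treated as a jump of size $-\infty$, so the L\'evy measure $\nu$ may have an atom at $-\infty$. With $\chi(y)=(y\wedge1)\vee(-1)$ and the convention $e^{\theta\cdot(-\infty)}=0$, a process $X$ with triplet $(b,\sigma,\nu)$ satisfies $\ee e^{\theta X_t}=e^{t\psi(\theta)}$, where
\[
\psi(\theta)=b\theta+\tfrac12\sigma^2\theta^2+\int\left(e^{\theta y}-1-\theta\chi(y)\right)\nu(dy),\qquad\theta\in i\rr.
\]
We write $\bar X=\sup_{t\ge0}X_t$ and $\tau_x=\inf\{t\ge0:X_t>x\}$. A process that is not identically zero has $\bar X<\infty$ a.s.\ if and only if it drifts to $-\infty$. Killed processes always do, so the results also apply to the supremum of any L\'evy process up to an independent exponential time. They apply to a random walk by passing to the compound Poisson process with the same steps. In the rest of this section $X$ drifts to $-\infty$.

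Fix $h>0$ and call a jump \emph{big} if it exceeds $h$. Negative jumps are never big. Let $X^h$ be $X$ with the big jumps deleted. This process is independent of the big jumps and drifts to $-\infty$. Its exponent
\[
\psi_h(\theta)=b\theta+\tfrac12\sigma^2\theta^2+\int\left(e^{\theta y\ind\{y\le h\}}-1-\theta\chi(y)\right)\nu(dy)
\]
is finite and convex for real $\theta>0$, and negative for small $\theta>0$. Put
\[
\gamma_h=\sup\{\theta>0:\psi_h(\theta)\le0\}\in(0,\infty].
\]
Then $\psi_h<0$ on $(0,\gamma_h)$. If $\gamma_h<\infty$, then $\exp(\gamma_hX^h_t)$ is a martingale. If $\gamma_h=\infty$, then $X^h$ is nonincreasing. Optional stopping gives the Lundberg lower bound
\begin{equation}
\label{eq:lundberg}
\pp(\bar X>x)\ge\pp\Bigl(\sup_{t\ge0}X^h_t>x\Bigr)\ge e^{-\gamma_h(x+h)},\qquad x\ge0,
\end{equation}
and the strong Markov property gives
\begin{equation}
\label{eq:super}
\pp(\bar X>x+y)\ge\pp(\bar X>x)\,\pp(\bar X>y),\qquad x,y\in\rr.
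\end{equation}
In particular $\pp(\bar X>x)<1$ for $x>0$.

Let $H_h(x)=1\wedge e^{-\gamma_hx}$ be the tail of the exponential law with rate $\gamma_h$, where $H_h(x)=\ind\{x<0\}$ if $\gamma_h=\infty$. Let $U=\int_0^\infty\pp(X_t\in\cdot)\,dt$ be the potential measure of $X$ on $\rr$. We define
\begin{equation}
\label{eq:Q}
Q_h(x)=H_h(x)+\int_\rr U(dz)\int_{(h,\infty)}\bigl(H_h(x-z-y)-H_h(x-z)\bigr)\,\nu(dy).
\end{equation}
This is the precise meaning of \eqref{eq:PK}. Indeed, replace $U$ by the resolvent $\int_0^\infty e^{-qt}\pp(X_t\in\cdot)\,dt$ with $q>0$. Then the right-hand side of \eqref{eq:Q} becomes the mass given to $(x,\infty)$ by the finite signed measure with Fourier transform
\[
\frac{\gamma_h}{\gamma_h-\theta}\left(1+\frac{\psi(\theta)-\psi_h(\theta)}{q-\psi(\theta)}\right)
=\frac{\gamma_h}{\gamma_h-\theta}\cdot\frac{q-\psi_h(\theta)}{q-\psi(\theta)},\qquad\theta\in i\rr,
\]
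and this mass increases to $Q_h(x)$ as $q\downarrow0$. The first factor is $1$ if $\gamma_h=\infty$.

The error of the approximation will be measured by
\[
\eps_h=\sup_{s\in\rr}\int_{(h,\infty)}U(s-y,s]\,\nu(dy).
\]
To estimate it from the triplet we put
\[
\omega_h(y)=\sup_{0<\theta\le1/y}\bigl(-\psi_h(\theta)\bigr),\qquad
J(h)=\int_{(h,\infty)}\frac{\nu(dy)}{\omega_h(y)}.
\]
The function $\omega_h$ is positive, continuous and nonincreasing. If $X$ has a finite mean, then $\omega_h(y)\sim|\ee X^h_1|/y$ as $y\to\infty$, so $J(h)$ may be thought of as the traffic load due to the big jumps.

\section{Main theorems}
\label{MR}
\begin{theorem}
\label{thm:main}
Let $X$ be a L\'evy process that drifts to $-\infty$. Then, for all $h>0$ and $x\in\rr$,
\begin{equation}
\label{eq:main}
\pp(\bar X>x)\le Q_h(x)\le(1+\eps_h)\,\pp(\bar X>x-h).
\end{equation}
With $p_h=\pp(\bar X>h/2)$, we have
\begin{equation}
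\label{eq:eps}
\eps_h\le\frac{2p_h}{1-p_h},\qquad\text{and also}\qquad
\eps_h\le\frac{eJ(h)}{1-eJ(h)}\quad\text{if }eJ(h)<1.
\end{equation}
Moreover, for all $x\in\rr$,
\begin{equation}
\label{eq:twelve}
\pp(\bar X>x)\le\inf_{h>0}Q_h(x)\le12\,\pp(\bar X\ge x).
\end{equation}
If the median $M=\inf\{u\ge0:\pp(\bar X>u)\le1/2\}$ is positive, then $Q_{2M}(x)\le12\,\pp(\bar X>x)$ for all $x$.
\end{theorem}

\begin{remark}
The shift in \eqref{eq:main} cannot be reduced. For a compound Poisson process with jumps $\pm h$ and negative mean we have $\eps_h=0$. For $x\ge0$ we then have $Q_h(x)=e^{-\gamma_hx}$ and $\pp(\bar X>x)=\exp(-\gamma_hh(\lfloor x/h\rfloor+1))$. We do not claim that the constant $12$ is optimal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T_1<T_2<\cdots$ be the epochs of the big jumps, with $T_0=0$, and with $T_1=\infty$ if there are none. Let $c_n$ be the sum of the first $n$ big jumps. Thus $X_t=c_n+X^h_t$ on $[T_n,T_{n+1})$, and almost surely $X^h$ does not jump at any $T_n$.

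\emph{Step 1: crossings by big jumps.}
Let $N_s$ be the number of $n\ge1$ with $X_{T_n-}\le s<X_{T_n}$. By the compensation formula,
\[
\ee N_s=\int_{(h,\infty)}U(s-y,s]\,\nu(dy),
\]
so that $\eps_h=\sup_s\ee N_s$. Let $V_r$ be the number of passages of $X$ from $(-\infty,r)$ to $(r+h/2,\infty)$. Each of them requires a rise of more than $h/2$ after a hitting time of $(-\infty,r)$. The strong Markov property gives $\pp(V_r\ge n)\le p_h^n$, and so $\ee V_r\le p_h/(1-p_h)$.

A jump counted by $N_s$ starts below $s-h/2$ or ends above $s+h/2$. In the first case it completes a passage counted by $V_{s-h/2}$. In the second it completes one counted by $V_{s+1/j}$ for all large $j$. Hence $N_s\le V_{s-h/2}+\liminf_jV_{s+1/j}$, and Fatou's lemma gives the first bound in \eqref{eq:eps}. In particular $\eps_h<\infty$.

Suppose that $f(z)=\pp(\xi<z)$ for a real random variable $\xi$, and put
\[
I^f_t=\sum_{n\ge1:\,T_n\le t}\bigl(f(X_{T_n})-f(X_{T_n-})\bigr).
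\]
This process is nondecreasing, with limit $I^f_\infty=\int N_s\,\pp(\xi\in ds)$. Therefore
\begin{equation}
\label{eq:I}
\ee I^f_\infty\le\eps_h.
\end{equation}

\emph{Step 2: proof of \eqref{eq:main}.}
Take $f(z)=H_h(x-z)$, which is of the above form. By the compensation formula,
\begin{equation}
\label{eq:Qprob}
Q_h(x)=f(0)+\ee I^f_\infty.
\end{equation}
Put $Z_t=f(X_t)-I^f_t$ and $\tau=\tau_{x-h}$. We claim that $Z$ is a supermartingale and that $Z_{t\wedge\tau}$ is a martingale. Condition on the epochs and sizes of all big jumps, which does not change the law of $X^h$. For $T_n\le t\le T_{n+1}$,
\[
Z_t-Z_{T_n}=f(c_n+X^h_t)-f(c_n+X^h_{T_n}).
\]
If $\gamma_h<\infty$, then $f(c_n+X^h_t)$ is the minimum of $1$ and the martingale $\exp(\gamma_h(c_n+X^h_t-x))$, so it is a supermartingale. The jumps of $X^h$ are at most $h$. Hence on $\{\tau>T_n\}$ we have $c_n+X^h_t\le x$ for $T_n\le t\le\tau\wedge T_{n+1}$, and there the minimum equals the martingale. If $\gamma_h=\infty$, then $f=\ind_{(x,\infty)}$ and $X^h$ is nonincreasing, so $Z$ is nonincreasing and is constant on $[0,\tau]$. The claim follows, since $|Z_t|\le1+I^f_\infty$ is integrable.

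On $\{\tau_x<\infty\}$ we have $f(X_{\tau_x})=1$. For $\gamma_h=\infty$ this holds because $X$ can rise only by big jumps. By optional stopping,
\[
\pp(\tau_x\le t)\le\ee f(X_{t\wedge\tau_x})\le f(0)+\ee I^f_\infty=Q_h(x),
\]
which gives the first inequality in \eqref{eq:main}.

For the second, let $t\to\infty$ in $\ee Z_{t\wedge\tau}=f(0)$. Since $f(X_t)\to0$ a.s., we obtain
\[
f(0)+\ee I^f_\tau=\ee\bigl(f(X_\tau);\tau<\infty\bigr)\le\pp(\tau<\infty).
\]
The strong Markov property at $\tau$ and \eqref{eq:I}, applied to translates of $f$, give
\[
\ee\bigl(I^f_\infty-I^f_\tau\bigr)\le\eps_h\,\pp(\tau<\infty).
\]
Adding the two displays and using \eqref{eq:Qprob} completes the proof of \eqref{eq:main}.

\emph{Step 3: the factor $12$.}
If $M>0$, take $h=2M$. Then $p_h\le1/2$ and $1+\eps_h\le3$. For $u<M$, \eqref{eq:super} gives $\pp(\bar X>x-2u)\le4\,\pp(\bar X>x)$. Letting $u\uparrow M$ we get $\pp(\bar X>x-h)\le4\,\pp(\bar X>x)$, and so $Q_h(x)\le12\,\pp(\bar X>x)$. If $M=0$, then $Q_h(x)\le3\,\pp(\bar X>x-h)$ for every $h>0$, and we let $h\downarrow0$. This proves \eqref{eq:twelve} and the last assertion.

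\emph{Step 4: the second bound in \eqref{eq:eps}.}
Fix $s\in\rr$, $y>0$ and $\theta\in(0,1/y]$ with $\kappa=-\psi_h(\theta)>0$. For a constant $c$ let $W_t=\exp(\theta(c+X^h_t-s))$. Then $W_t+\kappa\int_0^tW_r\,dr$ is a martingale with finite second moments. By It\^o's formula for convex functions \cite[Theorem IV.66]{Protter05}, the process $W_t\wedge1-\int_0^t\ind\{W_{r-}\le1\}\,dW_r$ is nonincreasing. Hence $W_t\wedge1+\kappa\int_0^tW_r\ind\{W_r\le1\}\,dr$ is a supermartingale.

Put $g(z)=1\wedge e^{\theta(z-s)}$ and apply this between consecutive big jumps, as in Step~2. It follows that
\[
g(X_t)-I^g_t+\kappa\int_0^te^{\theta(X_r-s)}\ind\{X_r\le s\}\,dr
\]
is a supermartingale. Taking expectations and using \eqref{eq:I}, we get $\kappa e^{-1}U(s-y,s]\le1+\eps_h$. Optimizing over $\theta$ gives
\[
U(s-y,s]\le\frac{e(1+\eps_h)}{\omega_h(y)}.
\]
Integration with respect to $\nu(dy)$ yields $\eps_h\le eJ(h)(1+\eps_h)$. As $\eps_h$ is finite, the bound follows.
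\end{proof}

The next result involves no transform, at the price of a constant factor in the level. It also provides a choice of $h$ that can be read off from the triplet. Put
\[
G(h)=1\wedge\bigl(e^{-2h\gamma_h}+J(h)\bigr),\qquad m=\inf\{h>0:G(h)\le1/12\}.
\]

\begin{theorem}
\label{thm:size}
There is an absolute constant $C$ such that the following holds for every L\'evy process $X$ that drifts to $-\infty$. For all $h>0$,
\begin{equation}
\label{eq:size}
\tfrac16\,\pp(\bar X>2h)\le G(h)\le C\,\pp(\bar X>h/2).
\end{equation}
The number $m$ is finite, and
\begin{equation}
\label{eq:m}
\pp(\bar X>2m)\le1/2,\qquad\pp(\bar X\ge m/2)\ge1/C.
\end{equation}
If $0<h\le2m$ and $G(h)\le1/12$, then $\pp(\bar X>x)\le Q_h(x)\le C\,\pp(\bar X>x)$ for all $x$.
\end{theorem}

The proof requires a lower bound that matches Step~4 above.

\begin{lemma}
\label{lem:lower}
Let $X$ drift to $-\infty$ and let $h>0$.
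\begin{enumerate}
\item[(i)] If $\theta$ is finite, $0<\theta\le\gamma_h/2$, $0<\eta\le1$ and $t|\psi_h(\theta)|\le\eta^2/100$, then
\[
\pp\Bigl(\sup_{r\le t}|X^h_r|\le\frac{\eta}{2\theta}\Bigr)\ge\frac12.
\]
\item[(ii)] With $C_0=202e^3$, for all $x\ge h$,
\[
1\wedge\int_{(x,\infty)}\frac{\nu(dy)}{\omega_h(y)}\le C_0\,\pp(\bar X>x/2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The process $W_r=\exp(\theta X^h_r-r\psi_h(\theta))$ is a martingale with mean one. Since $\psi_h(2\theta)\le0$, the variance of $W_t$ is at most $e^{2t|\psi_h(\theta)|}-1\le\eta^2/32$. By Kolmogorov's inequality, $\sup_{r\le t}|W_r-1|\le\eta/4$ with probability at least $1/2$. On this event $\theta|X^h_r|\le\eta/3+\eta^2/100\le\eta/2$ for $r\le t$.

(ii) For $y>h$ let $O_y$ be the total time that $X^h$ spends in $[-y/2,\infty)$, and let $B_y$ be the event $\{O_y\ge1/(100\,\omega_h(y))\}$. We claim that $\pp(B_y)\ge e^{-3}/2$. Take $\theta=(1/y)\wedge(\gamma_h/2)$, so that $|\psi_h(\theta)|\le\omega_h(y)$. If $\theta=1/y$, the claim follows from (i) with $\eta=1$. Otherwise $h\gamma_h<2$, and by \eqref{eq:lundberg} the process $X^h$ exceeds $1/\gamma_h=1/(2\theta)$ with probability at least $e^{-3}$. By (i) and the strong Markov property, it then stays nonnegative for a time $1/(100\,\omega_h(y))$ with probability at least $1/2$. This proves the claim.

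Fix $K>x$ and put
\[
J_K=\int_{(x,K]}\frac{\nu(dy)}{\omega_h(y)}<\infty,\qquad
S=\int_{(x,K]}\ind_{B_y}\frac{\nu(dy)}{\omega_h(y)}.
\]
Then $0\le S\le J_K$ and $\ee S\ge e^{-3}J_K/2$. Given $X^h$, the number of jumps of size $y>x$ that occur at times $t$ with $X^h_t\ge-y/2$ is Poisson with mean $\int_{(x,\infty)}O_y\,\nu(dy)\ge S/100$. Any such jump takes $X$ above $x/2$. By concavity,
\[
\pp(\bar X>x/2)\ge\ee\bigl(1-e^{-S/100}\bigr)\ge\frac{e^{-3}}2\bigl(1-e^{-J_K/100}\bigr)\ge\frac{1\wedge J_K}{202e^3}.
\]
Now let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
By \eqref{eq:eps} we have $1\wedge\eps_h\le2eJ(h)$. Together with \eqref{eq:main}, \eqref{eq:I} and \eqref{eq:Qprob}, this gives
\begin{equation}
\label{eq:upper}
\pp(\bar X>x)\le e^{-\gamma_hx}+6J(h),\qquad x>0.
\end{equation}
The first inequality in \eqref{eq:size} follows. The second holds with the constant $C_1=1+C_0$, by \eqref{eq:lundberg} and Lemma~\ref{lem:lower}(ii). In particular $G(h)\to0$ as $h\to\infty$, so $m<\infty$.

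If $G(h)\le1/12$, then $\pp(\bar X>2h)\le1/2$. If $0<h<m$, then $\pp(\bar X>h/2)\ge1/(12C_1)$. Letting $h\to m$ in each statement gives \eqref{eq:m}; its second part is trivial for $m=0$. Finally, let $0<h\le2m$ and $G(h)\le1/12$. Then $\eps_h\le1/2$, and by \eqref{eq:super}
\[
\pp(\bar X>x)\ge\pp(\bar X>x-h)\,\pp(\bar X>m/4)^8\ge(12C_1)^{-8}\,\pp(\bar X>x-h).
\]
The last assertion now follows from \eqref{eq:main}.
\end{proof}

We turn to families $X^{(a)}$ with a normalizing function $\Delta(a)>0$. We call $\Delta(a)\bx$ \emph{tight} if $\limsup_{a\downarrow0}\pp(\Delta(a)\bx>K)\to0$ as $K\to\infty$. Put
\[
Y^{(a)}_t=\Delta(a)X^{(a)}_{d(a)t},
\]
so that $\bar Y^{(a)}=\Delta(a)\bx$ for any $d(a)>0$. Let $(b_a,\sigma_a,\nu_a)$ be the triplet of $Y^{(a)}$, and regard $\Gamma_a=\sigma_a^2\delta_0+\chi^2\nu_a$ as a measure on $[-\infty,\infty]$. We fix $d(a)$ by requiring
\begin{equation}
\label{eq:norm}
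|b_a|+\Gamma_a[-\infty,\infty]=1.
\end{equation}
Every sequence $a_n\downarrow0$ has a subsequence along which $b_a\to b$ and $\Gamma_a\to\Gamma$ weakly. If $\Gamma\{+\infty\}=0$, then $(b,\Gamma)$ defines a nonzero, possibly killed, L\'evy process $Y$. We call such a $Y$ a \emph{limit process}. The uniform version of Erickson's test is the condition
\begin{equation}
\label{eq:E}
\lim_{K\to\infty}\limsup_{a\downarrow0}\int_{(K,\infty)}\frac{y\,\nu_a(dy)}{A_a(y)}=0,
\qquad\text{where}\quad A_a(y)=1+\int_1^y\nu_a[-\infty,-u)\,du.
\tag{E}
\end{equation}

\begin{theorem}
\label{thm:limit}
For each $a>0$, let $X^{(a)}$ be a L\'evy process that drifts to $-\infty$, and let $\Delta(a)>0$.
\begin{enumerate}
\item[(i)] $\Delta(a)\bx$ is tight if and only if \eqref{eq:E} holds and every limit process drifts to $-\infty$.
\item[(ii)] Let $\lr$ be a finite random variable. Then $\Delta(a)\bx\dto\lr$ as $a\downarrow0$ if and only if \eqref{eq:E} holds and $\bar Y\de\lr$ for every limit process $Y$.
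\item[(iii)] If the convergence in {\rm(ii)} holds and $\pp(\lr>0)>1/2$, then $\Delta(a)m(a)$ stays bounded away from $0$ and $\infty$ as $a\downarrow0$. Here $m(a)$ is the number $m$ of the process $X^{(a)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: comparison of $\omega_h$ with $A_a$.}
In this step all quantities refer to $Y^{(a)}$, and we drop the index $a$. For $h\ge1$,
\begin{align*}
\psi_h(\theta)={}&\theta\bigl(b-\nu(h,\infty)+\nu[-\infty,-1)\bigr)+\tfrac12\sigma^2\theta^2\\
&+\int_{[-1,h]}\bigl(e^{\theta u}-1-\theta\chi(u)\bigr)\nu(du)-\int_{[-\infty,-1)}\bigl(1-e^{\theta u}\bigr)\nu(du).
\end{align*}
Let $y\ge h$ and $0<\theta\le1/y$. The first integrand lies between $0$ and $2h\theta\chi(u)^2$. The second is at most $(|u|\wedge y)/y$, and for $\theta=1/y$ it is at least half of that. Moreover,
\[
\int_{[-\infty,-1)}(|u|\wedge y)\,\nu(du)=\nu[-\infty,-1)+A(y)-1.
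\]
Using \eqref{eq:norm} we obtain
\begin{equation}
\label{eq:compare}
\tfrac12(A(y)-1)-2h\le y\,\omega_h(y)\le A(y),\qquad y\ge h\ge1.
\end{equation}
If in addition $\psi_h(1/h)\le-c<0$, then convexity gives $y\,\omega_h(y)\ge ch$. Combining this with \eqref{eq:compare}, we get
\begin{equation}
\label{eq:compare2}
A(y)\le(2+5/c)\,y\,\omega_h(y),\qquad y\ge h.
\end{equation}
By \eqref{eq:compare}, the integral in \eqref{eq:E} is at most $J(K)$. Hence, by \eqref{eq:size}, tightness implies \eqref{eq:E}.

From now on we assume \eqref{eq:E}. Since $A_a(y)\le y$ for $y\ge1$, no limit point $\Gamma$ charges $+\infty$. We fix a sequence $a\downarrow0$ along which $(b_a,\Gamma_a)$ converges, with limit process $Y$.

\emph{Step 2: finite horizons.}
Let $k$ be the killing rate of $Y$. Choose $K_a\to\infty$ so slowly that $\nu_a[-\infty,-K_a)\to k$, and remove from $Y^{(a)}$ the jumps below $-K_a$. The triplet of what remains converges to that of $Y$ without killing. These processes therefore converge in the Skorokhod topology \cite[Corollary VII.3.6]{Jacod03}. The removed part is independent of the rest. It is zero up to an exponential time whose rate tends to $k$, and it is below $-K_a$ afterwards. Consequently, for each $T>0$,
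\begin{equation}
\label{eq:finite}
\Bigl(\sup_{t\le T}Y^{(a)}_t,\,Y^{(a)}_T\Bigr)\dto\Bigl(\sup_{t\le T}Y_t,\,Y_T\Bigr)\quad\text{in }[0,\infty)\times[-\infty,\infty).
\end{equation}
Suppose that $\bar Y^{(a)}$ is tight along the sequence. Then \eqref{eq:finite} shows that $\bar Y<\infty$ a.s., so $Y$ drifts to $-\infty$. By the Markov property,
\[
\pp\Bigl(\bar Y^{(a)}>\sup_{t\le T}Y^{(a)}_t\Bigr)\le\pp\bigl(Y^{(a)}_T\ge-K\bigr)+\pp\bigl(\bar Y^{(a)}>K\bigr).
\]
The right-hand side vanishes on letting $a\downarrow0$, then $T\to\infty$, then $K\to\infty$. Thus $\bar Y^{(a)}\dto\bar Y$ along the sequence.

\emph{Step 3: tightness.}
Suppose conversely that $Y$ drifts to $-\infty$. We mark the quantities that belong to $Y$ and to $Y^{(a)}$ by superscripts. By Theorem~\ref{thm:size}, $G^Y(h)\to0$ as $h\to\infty$. Take $h\ge1$ that is not an atom of $\Gamma$ and is so large that $h\gamma^Y_h>1$.

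For each $\theta>0$ we have $\psi^{(a)}_h(\theta)\to\psi^Y_h(\theta)$. Hence $\liminf\gamma^{(a)}_h\ge\gamma^Y_h$, and $\liminf\omega^{(a)}_h(y)\ge\omega^Y_h(y)$ for each $y$. The latter relation is uniform on every interval $[h,K]$, because $\omega^{(a)}_h$ is monotone and $\omega^Y_h$ is continuous. It follows that
\[
\limsup\int_{(h,K]}\frac{\nu_a(dy)}{\omega^{(a)}_h(y)}\le J^Y(h).
\]
Since $\psi^Y_h(1/h)<0$, inequality \eqref{eq:compare2} holds for small $a$ with a constant $c$ that does not depend on $a$. By \eqref{eq:E}, the corresponding integral over $(K,\infty)$ is therefore negligible as $K\to\infty$. Thus $\limsup G^{(a)}(h)\le G^Y(h)$, and \eqref{eq:size} gives
\[
\limsup\pp\bigl(\bar Y^{(a)}>2h\bigr)\le6G^Y(h).
\]
Letting $h\to\infty$ shows that $\bar Y^{(a)}$ is tight along the sequence.

Every sequence $a_n\downarrow0$ has a subsequence of the kind considered, so Steps 1--3 prove (i) and (ii). Part (iii) follows from \eqref{eq:m}. Indeed, $\Delta(a)m(a)\to\infty$ along a sequence would contradict tightness, and $\Delta(a)m(a)\to0$ would give $\pp(\lr>0)\le1/2$.
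\end{proof}

\begin{remark}
Part (ii) shows that, along subsequences, every heavy-traffic limit theorem with a normalization $\Delta(a)$ comes from a functional limit theorem for the input, provided that killed limits are allowed. The classical sufficient condition for passing from the input to the supremum is uniform integrability of the positive parts; see \cite[Section X.6]{Asmussen03}. Condition \eqref{eq:E} is strictly weaker. For instance, add to a Brownian motion with drift $-1$ jumps of size $1/a$ at rate $a$ and jumps of size $-1/a$ at rate $\sqrt a$, and take $\Delta=1$.
\end{remark}

\section{Special instances}
\label{SI}
We first return to two statements from the literature and find the exact conditions under which they hold. We then consider a natural family for which \eqref{eq:E} fails.

\subsection{Heavy-traffic invariance principle}
The following setting is that of \cite[Proposition 3]{KBZ}, which goes back to \cite{Szczotka03}. There, tightness of $\Delta(a)\bx$ is assumed in addition to (I) and (II).

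\begin{proposition}
\label{prop:HTIP}
Let $X^{(a)}$ be unkilled L\'evy processes with L\'evy measures $\nu^{(a)}$ and finite means $\mu^{(a)}=\ee X^{(a)}_1<0$. Suppose that for some positive functions $d$ and $\Delta$, as $a\downarrow0$,
\begin{enumerate}
\item[(I)] $d(a)\Delta(a)|\mu^{(a)}|\to\beta\in(0,\infty)$;
\item[(II)] the processes $\Delta(a)\bigl(X^{(a)}_{d(a)t}-d(a)t\mu^{(a)}\bigr)$ converge in law to a nondeterministic, unkilled L\'evy process $X$.
\end{enumerate}
Then $\Delta(a)\bx$ is tight if and only if
\begin{equation}
\label{eq:UI}
\lim_{K\to\infty}\limsup_{a\downarrow0}\;d(a)\Delta(a)\int_{(K/\Delta(a),\infty)}y\,\nu^{(a)}(dy)=0
\end{equation}
and $\ee X_1<\beta$. In that case $\Delta(a)\bx\dto\sup_{t\ge0}(X_t-\beta t)$.
\end{proposition}

\begin{proof}
Define $Y^{(a)}$ with the given $d(a)$. It converges to $Y_t=X_t-\beta t$, so $(b_a,\Gamma_a)$ has a nonzero limit. The normalization \eqref{eq:norm} changes $d(a)$ by a factor with a positive finite limit. This affects neither \eqref{eq:E} nor $\bar Y$, so we may keep $d(a)$.

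Put $I_a(K)=\int_{(K,\infty)}y\,\nu_a(dy)$, which is the expression in \eqref{eq:UI}, and let $E_a(K)$ be the integral in \eqref{eq:E}. Then
\[
E_a(K)\le I_a(K)\le A_a(\infty)E_a(K).
\]
Hence \eqref{eq:UI} implies \eqref{eq:E}. Conversely, we have
\[
\ee Y^{(a)}_1=b_a+\int_{(1,\infty)}(y-1)\,\nu_a(dy)-\bigl(A_a(\infty)-1\bigr)\to-\beta.
\]
So there is a constant $c$ such that $A_a(\infty)\le cK+I_a(K)<\infty$ for all $K\ge1$ and all small $a$. Under \eqref{eq:E} choose $K_0\ge1$ with $E_a(K_0)\le1/2$ for small $a$. Then $A_a(\infty)\le2cK_0$, and \eqref{eq:UI} follows.

Finally, \eqref{eq:UI} implies $\ee Y_1^+<\infty$, and then $Y$ drifts to $-\infty$ if and only if $\ee Y_1<0$. It remains to apply Theorem~\ref{thm:limit}.
\end{proof}

\subsection{Kingman's approximation}
For families whose variances converge to a positive finite limit, a Lindeberg condition is sufficient for the exponential limit; see the closing remarks of \cite{Shneer09}. The next result gives a necessary and sufficient condition without moment assumptions. It also shows that whenever the exponential limit holds, \eqref{eq:PK} is asymptotically exact at all levels. Superscripts now refer to $X^{(a)}$.

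\begin{proposition}
\label{prop:Kingman}
Let $X^{(a)}$ be L\'evy processes that drift to $-\infty$. Then $\Delta(a)\bx$ converges in law to the exponential distribution with mean one if and only if, for every $\delta>0$ and with $h=\delta/\Delta(a)$,
\begin{equation}
\label{eq:LF}
\gamma^{(a)}_h/\Delta(a)\to1\quad\text{and}\quad J^{(a)}(h)\to0,\qquad\text{as }a\downarrow0.
\end{equation}
In that case, if $h(a)\Delta(a)\to0$ slowly enough,
\[
\sup_{x\in\rr}\left|\frac{Q^{(a)}_{h(a)}(x)}{\pp(\bx>x)}-1\right|\to0.
\]
\end{proposition}

\begin{proof}
By scaling we may take $\Delta=1$, and we drop the index $a$. By \eqref{eq:lundberg} and \eqref{eq:upper},
\begin{equation}
\label{eq:sandwich}
e^{-\gamma_h(x+h)}\le\pp(\bar X>x)\le e^{-\gamma_hx}+6J(h),\qquad x>0.
\end{equation}
This shows that \eqref{eq:LF} is sufficient.

Suppose now that $\pp(\bar X>x)\to e^{-x}$ for all $x>0$, and fix $h$. The first inequality in \eqref{eq:sandwich}, for large $x$, gives $\liminf\gamma_h\ge1$. Put $u=h/4$ and $\pi=\pp(\tau_u<\infty,\,X_{\tau_u}>2u)$. By the strong Markov property,
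\[
\pp(\bar X>2u)\ge\pi+\bigl(\pp(\bar X>u)-\pi\bigr)\pp(\bar X>u).
\]
Since $\pp(\bar X>2u)-\pp(\bar X>u)^2\to0$, it follows that $\pi\to0$.

Fix $K>h\vee4$. For small $a$, Lemma~\ref{lem:lower}(i) applies with $\theta=1/K$, $\eta=2u/K$ and $t=\eta^2/(100\,\omega_h(K))$. If $|X^h|\le u$ on $[0,t]$ and a big jump occurs by time $t$, then the first such jump occurs at $\tau_u$ and ends above $3u$. Hence
\[
\pi\ge\tfrac12\bigl(1-e^{-t\nu(h,\infty)}\bigr),
\]
and so $\nu(h,\infty)/\omega_h(K)\to0$. As $\omega_h$ is nonincreasing, the contribution of $(h,K]$ to $J(h)$ tends to zero. By Lemma~\ref{lem:lower}(ii), $\limsup(1\wedge J(h))\le C_0e^{-K/2}$. Since $K$ is arbitrary, $J(h)\to0$. The second inequality in \eqref{eq:sandwich} now gives $\limsup\gamma_h\le1$.

For the last assertion let $h=h(a)\to0$ so slowly that $J(h)\to0$. By \eqref{eq:main} and \eqref{eq:super}, the ratio lies between $1$ and $(1+\eps_h)/\pp(\bar X>h)$, and the latter tends to $1$.
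\end{proof}

\subsection{Asymptotically stable processes of index one}
Let $X$ be a centered, unkilled L\'evy process and put $X^{(a)}_t=X_t-at$. Stable domains of attraction with index in $(1,2]$ are covered by \cite{Shneer09} and \cite[Proposition 2]{KBZ}. For index one, assume that, as $x\to\infty$,
\begin{equation}
\label{eq:cauchy}
\nu(x,\infty)=(c_++o(1))\frac{L(x)}x,\qquad\nu(-\infty,-x)=(c_-+o(1))\frac{L(x)}x,
\end{equation}
where $c_+>0$, $c_-\ge0$, and $L$ is positive, continuous and slowly varying on $[1,\infty)$. The function $\ell(x)=\int_x^\infty L(y)y^{-1}\,dy$ is finite and slowly varying, and $L=o(\ell)$; see \cite[Proposition 1.5.9b]{Bingham87}.

\begin{proposition}
\label{prop:one}
Let $X$ be centered and satisfy \eqref{eq:cauchy}, and put $r=c_+-c_-$. Then, for every $s>0$,
\[
\pp\bigl(\ell(\bx\vee1)\ge as\bigr)\to(1+rs)_+^{-c_+/r},\qquad\text{as }a\downarrow0,
\]
where the limit is read as $e^{-c_+s}$ if $r=0$.
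\end{proposition}

The proof rests on Spitzer's identity. It uses a one-jump estimate, whose random walk version is in \citet{Berger19}, and the observation of \citet{Darling52} that a sum of terms with slowly varying tails is dominated by its largest term.

\begin{proof}
By monotonicity it suffices to consider $s$ with $1+rs>0$. Define $x=x_a(s)$ by $\ell(x)=as$. For $t>0$ put $z=x+at$ and $\delta=tL(z)/z$. Then $t\ell(z)\le sz$, and so $\delta\le sL(z)/\ell(z)\to0$. This limit and those below are taken as $a\downarrow0$ and are uniform in $t$. The number
\[
c=1+rt\ell(z)/z=1+r(1-x/z)\ell(z)/a
\]
lies between $1$ and $1+rs$. We claim that
\begin{equation}
\label{eq:onejump}
\pp(X_t>z)=(c_+/c+o(1))\,\delta.
\end{equation}
Fix a small $\eta>0$ and let $S$ be the sum of the jumps up to time $t$ whose modulus exceeds $\eta z$. Then
\[
X_t=Z+S-t\int_{|y|>\eta z}y\,\nu(dy)=Z+S-(r+o(1))\,t\ell(z),
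\]
where $Z$ is centered. Thus $X_t>z$ means $Z+S>(c+o(1))z$. By Karamata's theorem, for small $a$,
\[
\ee Z^4=t\int_{|y|\le\eta z}y^4\,\nu(dy)+3(\ee Z^2)^2\le C'(\eta^3\delta+\delta^2)z^4,
\]
with $C'$ independent of $\eta$. Hence $\pp(|Z|>\sqrt\eta\,z)\le(C'\eta+o(1))\delta$. The number of terms in $S$ is Poisson with mean $O(\delta)$. Therefore
\[
\pp(S>vz)=t\nu(vz,\infty)+O(\delta^2)=(c_+/v+o(1))\,\delta,
\]
locally uniformly in $v>\eta$. Taking $v=c\pm2\sqrt\eta$ and then letting $\eta\downarrow0$ proves \eqref{eq:onejump}.

By \cite[Theorem 48.1]{Sato99}, $\bx$ is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\Pi_a=\int_0^\infty t^{-1}\pp(X_t-at\in\cdot)\,dt$. Use \eqref{eq:onejump} and substitute $u=\ell(z)/a$. Slow variation of $\ell$ gives $x_a(s)/x_a(u)\to0$ for $u<s$, and so
\[
\Pi_a(x,\infty)=(1+o(1))\int_0^s\frac{c_+\,du}{1+r(1-x/x_a(u))u}\to\Lambda(s):=\int_0^s\frac{c_+\,du}{1+ru}.
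\]
Hence $\limsup\pp(\bx\le x)\le e^{-\Lambda(s)}$.

For the reverse inequality, recall that $\phi(\lambda)=1/\ee\exp(-\lambda\bx)$ is a multiple of the Laplace exponent of the killed ladder height process \cite[Chapter VI]{Bertoin96}. It is therefore concave, and
\[
\int\lambda ye^{-\lambda y}\,\Pi_a(dy)=\frac{\lambda\phi'(\lambda)}{\phi(\lambda)}\le1.
\]
Thus the points in $(0,w]$ have a sum with mean at most $ew$. Take $w=x_a(s')=o(x)$, where $s'>s$ and $1+rs'>0$. Markov's inequality gives
\[
\pp(\bx\le x)\ge e^{-\Pi_a(w,\infty)}(1-ew/x)\to e^{-\Lambda(s')}.
\]
Letting $s'\downarrow s$, we conclude that $\pp(\bx\le x)\to e^{-\Lambda(s)}$, which is the assertion.
\end{proof}

\begin{remark}
The limit is a generalized Pareto law. Since it is continuous and $\ell$ is slowly varying, no choice of $\Delta(a)$ gives $\Delta(a)\bx$ a limit that charges $(0,\infty)$. On the other hand, take $\Delta(a)=1/x_a(s)$ with $1+rs>0$. The decomposition of $X_t$ in the proof shows that the only limit process is a negative linear drift. Hence \eqref{eq:E} cannot be dropped from Theorem~\ref{thm:limit}, even for families of the form $X_t-at$.
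\end{remark}

\small
\begin{thebibliography}{99}
\bibitem[Denisov et~al.(2004)]{Denisov04}
D.~Denisov, S.~Foss, and D.~Korshunov. Tail asymptotics for the supremum of a random walk when the mean is not finite. \emph{Queueing Syst.}, 46:15--33, 2004.
\end{thebibliography}

\end{document}
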